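# A MODIFIED EXTRAGRADIENT METHOD FOR FINDING SOLUTIONS AT WHICH THE MONOTONE MAPPING HAS LEAST NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictor in the modified extragradient method of Ceng, Petruşel and Yao mixes a forward step with its projection, using a weight $\beta_n$, and then projects again. The outer projection cancels the mixing. We omit it and determine what the resulting method computes when the mapping $A$ is monotone and Lipschitz continuous on the whole space. If $\beta_n\to1$ and $\sum(1-\beta_n)=\infty$, the method favors those common solutions of the variational inequality and the fixed point problem at which $\|Ax\|$ is least. In finite dimensions the iterates approach the set of these points whenever it is nonempty and bounded, and both conditions on $\beta_n$ are necessary. In Hilbert space we prove a mean convergence theorem for bounded iterates, and weak convergence under additional hypotheses. For the variational inequality alone, we prove convergence for affine problems on polyhedra and an $O(N^{-1/2})$ estimate on bounded sets.

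**Key Words and Phrases:** Extragradient method, relaxed projection, selection of solutions, monotone mappings, nonexpansive mappings.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 49J40, 65K15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. A mapping $A$ is monotone if $\langle Au-Av,u-v\rangle\ge0$ on its domain. A mapping $S:C\to C$ is nonexpansive if it is $1$-Lipschitz continuous. We write $F(S)$ for its fixed point set, and put
$$\Omega=\{z\in C:\langle Az,q-z\rangle\ge0\ \ \forall q\in C\},\qquad \Gamma=F(S)\cap\Omega .$$
Building on Korpelevich's extragradient method (Ref. 1), Nadezhkina and Takahashi (Ref. 2) obtained the following result.

**Theorem 1.1.** *Suppose that $A:C\to H$ is monotone and $k$-Lipschitz continuous, $S$ is nonexpansive and $\Gamma\ne\emptyset$. If $\lambda_n\in[a,b]\subset(0,1/k)$ and $\alpha_n\in[c,d]\subset(0,1)$, then the iterates*
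$$y_n=P_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nAy_n)\tag{1}$$
*converge weakly to $\lim_nP_\Gamma x_n$ for every $x_0\in C$.*

Ceng, Petruşel and Yao (Ref. 3) replaced the predictor by
$$y_n=P_C\big[(1-\beta_n)(x_n-\lambda_nAx_n)+\beta_nP_C(x_n-\lambda_nAx_n)\big],\tag{2}$$
where $\beta_n\in[0,1]$ and $\sum\beta_n^2<\infty$. By Lemma 2.1 below, (2) generates exactly the sequences (1), whatever the weights are. (Their theorem also omits the lower bound on $\alpha_n$. The choice $A=0$, $S=-I$, $\alpha_n=0$ shows that this bound cannot simply be dropped.)

Since the outer projection is what hides $\beta_n$, we ask what happens without it. We study
$$\begin{cases}x_0\in C,\\ y_n=(1-\beta_n)(x_n-\lambda_nAx_n)+\beta_nP_C(x_n-\lambda_nAx_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nAy_n).\end{cases}\tag{3}$$
The points $x_n$ remain in $C$, but $y_n$ may leave it. We therefore assume from now on that $A$ is monotone and $k$-Lipschitz continuous **on all of $H$**, that $S$ is nonexpansive and that $\Gamma\neq\emptyset$. The conditions on the parameters are:

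(i) $\lambda_n\in[a,b]\subset(0,1/k)$ and $\alpha_n\in[c,d]\subset(0,1)$, where $c=0$ is allowed if $S=I$;

(ii) $\beta_n\in[0,1]$, $\beta_n\to1$ and $\sum_n(1-\beta_n)=\infty$.

Scheme (3) looks like an inexact form of (1). However, its errors have a direction, and under (ii) they steer the iterates toward
$$\Gamma_0=\{z\in\Gamma:\|Az\|\le\|Aw\|\ \ \forall w\in\Gamma\}.$$
Our results are as follows.

- If $\{x_n\}$ is bounded, then $Ax_n$ tends in weighted mean square to the element of least norm of $A(\Gamma)$ (Theorem 3.1).
- If $\dim H<\infty$ and $\Gamma_0$ is nonempty and bounded, then $\operatorname{dist}(x_n,\Gamma_0)\to0$. This holds for all such problems exactly when (ii) holds (Theorems 3.2 and 4.1).
- The iterates converge weakly to a point of $\Gamma_0$ if $A$ vanishes somewhere on $F(S)$. They also do so if $C$ is bounded and a Hölder error bound holds, with a matching summability condition on $1-\beta_n$ (Theorem 3.3).
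- If $\dim H<\infty$, $C$ is polyhedral, $A$ is affine and $S=I$, they converge to a point of $\Gamma_0$. Polyhedrality cannot be replaced by compactness (Theorems 3.4 and 4.2).
- If $C$ is bounded and $S=I$, then $N$ steps with suitable constant parameters give a point whose residual and whose excess in $\|Ax\|^2$ are both $O(N^{-1/2})$ (Theorem 3.5).

When $A$ is inverse-strongly monotone, $\Gamma_0=\Gamma$. The selection matters for saddle point and complementarity problems. In linear programming, for instance, it produces the optimal solutions with the shortest slack vectors.

The closest earlier results concern hierarchical problems: see Yamada and Ogura (Ref. 4), Cabot (Ref. 5), Solodov (Ref. 6) and, for extragradient methods, Samadi and Yousefian (Ref. 7). The argument of Lemma 3.3 below comes from this literature. Those methods use a convex second objective or a second monotone operator. For nonlinear $A$, the function $\|Ax\|^2$ need be neither convex nor differentiable off $\Omega$. Scheme (3) never evaluates its gradient and costs no more than (1).

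The mechanism is related to the preference of exterior penalties for multipliers of least norm (see Ref. 8), because a relaxed projection is the proximal mapping of a quadratic penalty. Summability conditions like the one in Theorem 3.3 occur in diagonal penalty methods (Ref. 9). In (3), though, only the predictor is penalized. Extragradient methods with feasible inexact projections are studied in Ref. 10. We know of no earlier selection theorem for (3).

The symbols $\to$ and $\rightharpoonup$ stand for norm convergence and weak convergence.

## 2. Preliminaries

The facts recalled here without another reference can be found in Ref. 11. The point $P_Cu\in C$ is characterized by
$$\langle u-P_Cu,q-P_Cu\rangle\le0\qquad\forall q\in C,\tag{4}$$
and it satisfies
$$\|P_Cu-q\|^2\le\|u-q\|^2-\|u-P_Cu\|^2\qquad\forall q\in C.\tag{5}$$
For $x\in C$ and $v\in H$, the quantity $\|x-P_C(x-\lambda v)\|$ is nondecreasing in $\lambda>0$. The sets $\Omega$ and $F(S)$ are closed and convex. We shall use the identity
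$$\begin{aligned}&\langle(1-\theta)\xi_0+\theta\xi_1,(1-\theta)\zeta_0+\theta\zeta_1\rangle\\&\qquad=(1-\theta)\langle\xi_0,\zeta_0\rangle+\theta\langle\xi_1,\zeta_1\rangle-\theta(1-\theta)\langle\xi_1-\xi_0,\zeta_1-\zeta_0\rangle .\end{aligned}\tag{6}$$
Being monotone and continuous on $H$, the mapping $A$ is maximal monotone: if $\langle f-Av,w-v\rangle\ge0$ for all $v\in H$, then $f=Aw$.

**Lemma 2.1.** *If $\beta\le1$, then $P_C[(1-\beta)u+\beta P_Cu]=P_Cu$.*

**Proof.** The bracket minus $P_Cu$ is a nonnegative multiple of $u-P_Cu$. Apply (4). □

The next lemma is a form of the convexity of the extended solution set (Ref. 12).

**Lemma 2.2.** *The restriction of $A$ to $\Omega$ is affine. If $\Gamma_0\ne\emptyset$, then $\Gamma_0$ is closed and convex, $A$ takes a single value $g^*$ on it, and*
$$\langle g^*,Az-g^*\rangle\ge0\qquad\forall z\in\Gamma .$$

**Proof.** For $z_0,z_1\in\Omega$, the two variational inequalities give $\langle Az_1-Az_0,z_1-z_0\rangle\le0$. Let $\theta\in[0,1]$, $w=(1-\theta)z_0+\theta z_1$ and $f=(1-\theta)Az_0+\theta Az_1$. By (6), $\langle f-Av,w-v\rangle\ge0$ for all $v$, so $f=Aw$. Hence $A(\Gamma)$ is convex, and $g^*$ is its point nearest to $0$. □

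**Lemma 2.3.** (Demiclosedness.) *If $w_n\in C$, $w_n\rightharpoonup w$ and $w_n-Sw_n\to0$, then $w\in F(S)$.*

**Lemma 2.4.** (Ref. 13.) *Let $Z$ be nonempty, closed and convex. Suppose that $\|x_{n+1}-z\|^2\le\|x_n-z\|^2+\delta_n$ for all $z\in Z$, where $\delta_n\ge0$ and $\sum\delta_n<\infty$. Then $\{\|x_n-z\|\}$ converges for each $z\in Z$, and $\{P_Zx_n\}$ converges in norm. If all weak cluster points of $\{x_n\}$ lie in $Z$, then $x_n\rightharpoonup\lim_nP_Zx_n$.*

Hoffman's error bound (Ref. 14) and the closedness of affine images of polyhedra give the last lemma.

**Lemma 2.5.** *Let $\Pi$ be a polyhedron and $T$ an affine mapping between finite-dimensional spaces. If $v_n\in\Pi$ and $Tv_n\to0$, then $\Pi\cap T^{-1}0\neq\emptyset$ and $\operatorname{dist}(v_n,\Pi\cap T^{-1}0)\to0$.*

## 3. Convergence Theorems

We assume (i) and (ii), except in Theorem 3.5. After discarding finitely many terms we may suppose that $\beta_n\ge1/2$. Put $\kappa=bk<1$ and
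$$u_n=x_n-\lambda_nAx_n,\qquad p_n=P_Cu_n,\qquad t_n=P_C(x_n-\lambda_nAy_n),$$
$$g_n=\frac{y_n-u_n}{\lambda_n},\qquad \sigma_n=\frac{1-\beta_n}{\beta_n},\qquad \omega_n=2(1-\alpha_n)\lambda_n^2\sigma_n .$$
Both $\sigma_n$ and $\omega_n$ lie between positive constant multiples of $1-\beta_n$. Since $\lambda_ng_n=\beta_n(p_n-u_n)$, we have
$$\langle g_n,q-p_n\rangle\ge0\ \ \forall q\in C,\qquad y_n=p_n-\sigma_n\lambda_ng_n,\qquad g_n-Ax_n=\frac{y_n-x_n}{\lambda_n}.\tag{7}$$
For $z\in\Gamma$ define the following sum of six nonnegative terms:
$$\begin{aligned}R_n(z)={}&\|x_n-y_n\|^2+\|y_n-t_n\|^2+\|t_n-St_n\|^2+\big(\|t_n-z\|^2-\|St_n-z\|^2\big)\\&+\langle Ay_n-Az,y_n-z\rangle+\langle Az,p_n-z\rangle .\end{aligned}$$

**Lemma 3.1.** *Only (i) and $\beta_n\in[1/2,1]$ are needed here. For every $q\in C$,*
$$\begin{aligned}\|t_n-q\|^2\le{}&\|x_n-q\|^2-(1-\kappa)\big(\|x_n-y_n\|^2+\|y_n-t_n\|^2\big)\\&-2\sigma_n\lambda_n^2\|g_n\|^2-2\lambda_n\langle Ay_n,y_n-q\rangle .\end{aligned}\tag{8}$$
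*There is a constant $\eta>0$ such that, for every $z\in\Gamma$,*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\eta R_n(z)-\omega_n\langle g_n,g_n-Az\rangle,\tag{9}$$
*and consequently*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\eta R_n(z)+\tfrac14\omega_n\|Az\|^2 .\tag{10}$$

**Proof.** We omit the index $n$. By (5),
$$\begin{aligned}\|t-q\|^2&\le\|x-q\|^2-\|x-t\|^2+2\lambda\langle Ay,q-t\rangle\\&=\|x-q\|^2-\|x-y\|^2-\|y-t\|^2-2\lambda\langle Ay,y-q\rangle+2\langle x-y-\lambda Ay,t-y\rangle .\end{aligned}$$
Here $x-y-\lambda Ay=-\lambda g+\lambda(Ax-Ay)$. By (7),
$$\langle g,t-y\rangle=\langle g,t-p\rangle+\sigma\lambda\|g\|^2\ge\sigma\lambda\|g\|^2 .$$
Also $2\lambda\langle Ax-Ay,t-y\rangle\le\kappa(\|x-y\|^2+\|t-y\|^2)$. This proves (8).

For $z\in\Gamma$, (7) gives
$$\langle Ay,y-z\rangle=\langle Ay-Az,y-z\rangle+\langle Az,p-z\rangle-\sigma\lambda\langle Az,g\rangle .$$
Insert this into (8) with $q=z$, and use
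$$\|x_{n+1}-z\|^2=\alpha\|x-z\|^2+(1-\alpha)\|St-z\|^2-\alpha(1-\alpha)\|x-St\|^2 .$$
The term $\|t-St\|^2$ vanishes if $S=I$. Otherwise $\alpha\ge c>0$, and this term is at most $3(\|t-y\|^2+\|y-x\|^2+\|x-St\|^2)$. Thus (9) holds. Finally, $\langle g,g-Az\rangle\ge-\|Az\|^2/4$. □

Since $\omega_n\to0$, inequalities (9) and (10) have the following consequence. Given $\delta>0$ and a bound on $\|Az\|$, for all large $n$,
$$\max\{R_n(z),\langle g_n,g_n-Az\rangle\}\ge\delta\ \Longrightarrow\ \|x_{n+1}-z\|^2\le\|x_n-z\|^2-\delta\omega_n .\tag{11}$$

The next lemma identifies limits. For $\theta_n=1$ it is a demiclosedness principle of the kind treated in Ref. 15. The factors $\theta_n$ will let us avoid assuming that $\{x_n\}$ is bounded.

**Lemma 3.2.** *Let $n$ run through a subsequence. Suppose that $\{g_n\}$ and $\{z_n\}\subset\Gamma$ are bounded, $R_n(z_n)\to0$, $\theta_n\in(0,1]$, and*
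$$w_n:=(1-\theta_n)z_n+\theta_nx_n\rightharpoonup w,\qquad f_n:=(1-\theta_n)Az_n+\theta_ng_n\rightharpoonup f .$$
*Then $w\in\Gamma$ and $Aw=f$.*

**Proof.** By (7), the differences between $x_n,y_n,p_n,t_n$ tend to $0$, and so does $g_n-Ay_n$. Such replacements in the bounded sequences $w_n,f_n$ therefore cost only $o(1)$.

For $v\in H$, apply (6) with the pairs $(z_n,Az_n)$ and $(y_n,Ay_n)$. Monotonicity gives
$$\langle f_n-Av,w_n-v\rangle\ge-R_n(z_n)+o(1)=o(1).$$
For $q\in C$, apply (6) with the pairs $(z_n,Az_n)$ and $(p_n,g_n)$. By (7),
$$\langle f_n,q-w_n\rangle\ge(1-\theta_n)\theta_n\langle g_n-Az_n,p_n-z_n\rangle+o(1)\ge o(1).$$
The last step holds because $\theta_n(p_n-z_n)$ is bounded, so that
$$\theta_n\langle g_n-Az_n,p_n-z_n\rangle=\theta_n\langle Ay_n-Az_n,y_n-z_n\rangle+o(1).$$
Adding the two inequalities cancels $\langle f_n,w_n\rangle$. In the limit,
$$\langle f,q-v\rangle-\langle Av,w-v\rangle\ge0\qquad\forall v\in H,\ q\in C .$$
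Since $w\in C$, we may take $q=w$, which gives $f=Aw$. Taking $v=w$ then gives $w\in\Omega$.

Put $w_n'=(1-\theta_n)z_n+\theta_nt_n$. By (6) and nonexpansiveness,
$$\|Sw_n'-(1-\theta_n)z_n-\theta_nSt_n\|^2\le\theta_n(1-\theta_n)\big(\|t_n-z_n\|^2-\|St_n-z_n\|^2\big)\to0 .$$
As $t_n-St_n\to0$, we get $Sw_n'-w_n'\to0$. Lemma 2.3 yields $w\in F(S)$. □

**Theorem 3.1.** *Suppose that $\{x_n\}$ is bounded, as it is when $C$ is bounded. Then $\Gamma_0\ne\emptyset$ and*
$$\frac{\sum_{n\le N}(1-\beta_n)\big(\|Ax_n-g^*\|^2+\|x_n-y_n\|^2+\|x_n-Sx_n\|^2\big)}{\sum_{n\le N}(1-\beta_n)}\to0 .$$
*Every weak cluster point of the means $\sum_{n\le N}(1-\beta_n)x_n\big/\sum_{n\le N}(1-\beta_n)$ lies in $\Gamma_0$.*

**Proof.** The sequence $\{g_n\}$ is bounded. Let $z\in\Gamma$. By (11) and $\sum\omega_n=\infty$, there is a subsequence along which $R_n(z)\to0$ and $\limsup\langle g_n,g_n-Az\rangle\le0$. Lemma 3.2 with $\theta_n=1$ gives a weak cluster point $w\in\Gamma$ of $\{x_n\}$ with $\|Aw\|^2\le\langle Aw,Az\rangle$. Hence $\|Aw\|\le\|Az\|$.

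The infimum of $\|A\cdot\|$ over $\Gamma$ is therefore its infimum over the intersection of $\Gamma$ with a closed ball. It is attained, because this function is convex and continuous on $\Gamma$.

Now fix $z\in\Gamma_0$ and $\varepsilon>0$. We claim that for all large $n$,
$$\tfrac12\eta R_n(z)+\omega_n\langle g^*,g_n-g^*\rangle\ge-\varepsilon\omega_n .$$
Otherwise $R_n(z)\to0$ and $\langle g^*,g_n-g^*\rangle<-\varepsilon$ along a subsequence. Lemma 3.2 would then give $w\in\Gamma$ with $\langle g^*,Aw-g^*\rangle\le-\varepsilon$, contrary to Lemma 2.2.

Since $\langle g_n,g_n-g^*\rangle=\|g_n-g^*\|^2+\langle g^*,g_n-g^*\rangle$, summing (9) gives
$$\sum_{n\le N}\big(R_n(z)+\omega_n\|g_n-g^*\|^2\big)=o\Big(\sum_{n\le N}\omega_n\Big).\tag{12}$$
Both $\|Ax_n-g_n\|^2$ and $\|x_n-Sx_n\|^2$ are at most constant multiples of $R_n(z)$. The displayed limit follows.

Finally, let $h\in H$ and $\ell>\sup_{\Gamma_0}\langle h,\cdot\rangle$. By Lemma 3.2, $R_n(z)+\|g_n-g^*\|^2$ stays away from $0$ for the large indices with $\langle h,x_n\rangle\ge\ell$. By (12), these indices carry a vanishing fraction of the total weight. Thus each weak cluster point $w$ of the means satisfies $\langle h,w\rangle\le\ell$. The separation theorem gives $w\in\Gamma_0$. □

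When $\Gamma_0\neq\emptyset$, we write $z_n=P_{\Gamma_0}x_n$ and $\rho_n=\|x_n-z_n\|$.

**Lemma 3.3.** *Let $\Gamma_0\ne\emptyset$. Suppose that there is no subsequence along which*
$$\inf\rho_n>0,\qquad R_n(z_n)\to0,\qquad g_n\rightharpoonup g\ \text{ with }\ \|g\|\le\|g^*\|.\tag{13}$$
*Then $\rho_n\to0$, $R_n(z_n)\to0$ and $Ax_n\to g^*$.*

**Proof.** Fix $\varepsilon>0$. There is $\delta>0$ such that
$$\max\{R_n(z_n),\langle g_n,g_n-g^*\rangle\}\ge\delta$$
for all large $n$ with $\rho_n\ge\varepsilon$. Indeed, otherwise a subsequence of $\{g_n\}$ would be bounded, with a weak limit satisfying $\|g\|^2\le\langle g,g^*\rangle$, and (13) would hold.

For these $n$, (11) gives $\rho_{n+1}^2\le\rho_n^2-\delta\omega_n$. For every $n$, (10) gives $\rho_{n+1}^2\le\rho_n^2+\omega_n\|g^*\|^2/4$. Since $\sum\omega_n=\infty$ and $\omega_n\to0$, it follows that $\limsup\rho_n\le\varepsilon$. So $\rho_n\to0$. Then (10) gives $R_n(z_n)\to0$, and $\|Ax_n-g^*\|\le k\rho_n\to0$. □

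**Theorem 3.2.** *Suppose that the closed bounded subsets of $C$ are compact, as they are when $\dim H<\infty$. If $\Gamma_0$ is nonempty and bounded, then*
$$\operatorname{dist}(x_n,\Gamma_0)\to0,\qquad x_n-y_n\to0,\qquad Ax_n\to g^* .$$

**Proof.** Suppose that (13) holds along a subsequence, with $\rho_n\ge\varepsilon>0$. Put $\theta_n=\varepsilon/\rho_n$. By Lemma 2.1 applied to $\Gamma_0$, the points $w_n=(1-\theta_n)z_n+\theta_nx_n\in C$ lie at distance $\varepsilon$ from $\Gamma_0$. They are bounded, so we may assume that $w_n\to w$ and $\theta_n\to\theta$.

Lemma 3.2 gives $w\in\Gamma$ and $Aw=(1-\theta)g^*+\theta g$. Hence $\|Aw\|\le\|g^*\|$, so $w\in\Gamma_0$. This contradicts $\operatorname{dist}(w,\Gamma_0)=\varepsilon$, and Lemma 3.3 applies. □

For weak convergence of the whole sequence we use the residual
$$e(x)=\|x-P_C(x-aAx)\|+\|x-Sx\| .$$

**Theorem 3.3.** *Assume one of the following:*

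*(a) $Az=0$ for some $z\in F(S)$;*

*(b) $C$ is bounded, and there are $K_0>0$ and $\tau\in(0,1]$ such that*
$$\operatorname{dist}(x,\Gamma)\le K_0\,e(x)^\tau\quad\forall x\in C,\qquad \sum_n(1-\beta_n)^{2/(2-\tau)}<\infty .$$

*Then $\{x_n\}$ and $\{y_n\}$ converge weakly to the point $\lim_nP_{\Gamma_0}x_n\in\Gamma_0$.*

**Proof.** In both cases $\Gamma_0\ne\emptyset$. First we find a summable sequence $\delta_n\ge0$ such that, for all $z\in\Gamma_0$,
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\tfrac12\eta R_n(z)-\omega_n\|g_n-g^*\|^2+\delta_n .\tag{14}$$
In case (a), $g^*=0$, and (14) follows from (9) with $\delta_n=0$.

In case (b), all sequences are bounded. Let $K$ denote varying constants independent of $n$ and $z$. By (7), $e(x_n)\le K(R_n(z)^{1/2}+\sigma_n)$. Lemma 2.2 therefore gives
$$\langle g^*,g_n-g^*\rangle\ge\langle g^*,g_n-AP_\Gamma x_n\rangle\ge-K\big(R_n(z)^{\tau/2}+\sigma_n^\tau\big).$$
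By Young's inequality and $1+\tau\ge2/(2-\tau)$, we obtain (14) with $\delta_n=K\sigma_n^{2/(2-\tau)}$.

It follows from (14) that $\{x_n\}$ and $\{g_n\}$ are bounded and that $\sum\omega_n\|g_n-g^*\|^2<\infty$. Moreover, for each $z\in\Gamma_0$, $\{\|x_n-z\|\}$ converges and $R_n(z)\to0$.

Let $x_{m_j}\rightharpoonup w$. By Lemma 3.2, $w\in\Gamma$. Suppose that $w\notin\Gamma_0$, and put $z=P_{\Gamma_0}w$. Choose $\delta>0$ with $\delta\|Aw\|^2\le4\|w-z\|^2$, and let
$$J_j=\Big\{n\ge m_j:\sum_{i=m_j}^{n-1}\omega_i\le\delta\Big\}.$$
For $n\in J_j$, (10) gives $\|x_n-w\|^2\le\|x_{m_j}-w\|^2+\|w-z\|^2$. Since $\{\|x_n-z\|\}$ converges, we obtain, uniformly for $n\in J_j$,
$$\langle x_n-z,w-z\rangle\ge\langle x_{m_j}-z,w-z\rangle-\tfrac12\|w-z\|^2+o(1)=\tfrac12\|w-z\|^2+o(1).$$
As $\sum_{n\in J_j}\omega_n>\delta$, we can choose $n_j\in J_j$ with $g_{n_j}\to g^*$. By Lemma 3.2, a weak cluster point $z'$ of $\{x_{n_j}\}$ lies in $\Gamma_0$. It satisfies $\langle z'-z,w-z\rangle>0$, which contradicts (4) for the set $\Gamma_0$.

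Hence all weak cluster points lie in $\Gamma_0$. Lemma 2.4 and $x_n-y_n\to0$ complete the proof. □

**Remark 3.1.** For $\tau=1$, the summability condition in (b) is that of Ref. 3 with $\beta_n$ replaced by $1-\beta_n$. The choice $\beta_n=(n+1)/(n+2)$ is admissible for every $\tau$. By the Łojasiewicz inequality (Ref. 16), this choice gives convergence for all finite-dimensional semialgebraic problems with compact $C$. In infinite dimensions we do not claim that $Ax_n\to g^*$ in norm along the whole sequence under the hypothesis of Theorem 3.1 alone.

We turn to two results on the variational inequality itself. The first needs no boundedness assumption and no further condition on $\beta_n$.

**Theorem 3.4.** *Let $\dim H<\infty$, let $C$ be a polyhedron, let $A$ be affine and let $S=I$. Then $\Gamma_0\ne\emptyset$, and $\{x_n\}$, $\{y_n\}$ converge to the same point of $\Gamma_0$.*

**Proof.** The set of pairs $(p,g)$ with $p\in C$ and $\langle g,q-p\rangle\ge0$ for all $q\in C$ is a finite union of polyhedra. Consider a sequence of such pairs with $Ap_j-g_j\to0$ and $g_j\to g$. Apply Lemma 2.5 on one of these polyhedra, with $T(p,f)=(Ap-f,f-g)$. It shows that $\{p\in\Omega:Ap=g\}$ is nonempty, and that the distance from $p_j$ to this set tends to $0$ along a subsequence.

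Applied to a minimizing sequence for $\|A\cdot\|$ on $\Omega$, this gives $\Gamma_0\ne\emptyset$. Applied to $(p_n,g_n)$, it excludes (13). By Lemma 3.3, $\rho_n\to0$ and $R_n(z_n)\to0$.

Fix $z$ in the relative interior of $\Gamma_0$, and let $L$ be the linear span of $\Gamma_0-z$. We have
$$\Gamma_0=\{x\in C:Ax=g^*,\ \langle g^*,x-z\rangle=0\}.\tag{15}$$
Let $M$ be the linear part of $A$. If $v\in L$, then $Mv=0$ and $\langle g^*,v\rangle=0$. Since $M+M^*$ is positive semidefinite, also $M^*v=0$. Consequently $P_LAy=0$ for every $y\in H$.

The vector $\nu_n=x_n-\lambda_nAy_n-t_n$ is an outer normal to $C$ at every point of the smallest face $\Phi_n$ containing $t_n$. There are finitely many faces, and $\operatorname{dist}(t_n,\Gamma_0)\to0$. By (15) and Lemma 2.5, for large $n$ there are points $w_n\in\Phi_n\cap\Gamma_0$ with $w_n-t_n\to0$.

Choose $r>0$ so that $\Gamma_0$ contains the closed ball of radius $2r$ about $z$ in $z+L$. Normality at $w_n$ gives
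$$\langle P_L\nu_n,w_n-z\rangle\ge2r\|P_L\nu_n\| .$$
Put $\xi_n=P_L(x_n-z)$. Then $\xi_n-\xi_{n+1}=(1-\alpha_n)P_L\nu_n$. Since $x_{n+1}-w_n\to0$, for large $n$ we get
$$\|\xi_n\|^2-\|\xi_{n+1}\|^2\ge2\langle\xi_n-\xi_{n+1},\xi_{n+1}\rangle\ge2r\|\xi_n-\xi_{n+1}\| .$$
So $\{\xi_n\}$ has finite length and converges. Finally, $\|x_n-z-\xi_n\|\le\rho_n\to0$. □

**Corollary 3.1.** *Suppose that the linear program $\min\{\langle f,\xi\rangle:B\xi\ge h,\ \xi\ge0\}$ has a solution. Take $S=I$, let $C$ be the nonnegative orthant, and let $A(\xi,\pi)=(f-B^{T}\pi,\,B\xi-h)$. Then (3) converges to a primal-dual optimal pair. Its primal part minimizes $\|B\xi-h\|$ among primal solutions, and its dual part minimizes $\|f-B^T\pi\|$ among dual solutions.*

**Proof.** Here $\Omega$ is the product of the two optimal sets. Apply Theorem 3.4. □

The second result is quantitative. Its proof adapts the averaging technique of Monteiro and Svaiter (Ref. 17). The residual has the same order as in the known bound for the iterates of Korpelevich's method (Ref. 18).

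**Theorem 3.5.** *Let $C$ have diameter $D<\infty$, and let $S=I$, $\alpha_n=0$ and $\lambda_n=\lambda\in(0,1/k)$. Given $N\ge1$, take $\beta_n=\sqrt N/(1+\sqrt N)$ and $\bar x=\frac1N\sum_{n<N}p_n$. Put $B=D+\lambda\|g^*\|$. Then, with $K$ depending only on $\lambda k$,*
$$\|\bar x-P_C(\bar x-\lambda A\bar x)\|\le\frac{KB}{\sqrt N},\qquad \|A\bar x\|^2\le\|g^*\|^2+\frac{KB^2}{\lambda^2\sqrt N}.$$

**Proof.** The vector $g^*$ exists by Lemma 2.2 and weak compactness. Replacing $A$ by $\lambda A$, we assume that $\lambda=1$ and $k=\kappa<1$. Now $\sigma_n=\sigma=N^{-1/2}$. Let $\bar y,\bar g,f$ be the means of $y_n,g_n,Ay_n$ over $n<N$, and put
$$E^2=\frac1N\sum_{n<N}\|x_n-y_n\|^2,\qquad \varepsilon=\frac1N\sum_{n<N}\langle Ay_n-f,y_n-\bar y\rangle .$$
By monotonicity, $\varepsilon\ge0$. By (7), $\bar y=\bar x-\sigma\bar g$ and $\|f-\bar g\|\le2E$.

Sum (9) for a point of $\Gamma_0$, using $2\langle g_n,g_n-g^*\rangle\ge\|g_n\|^2-\|g^*\|^2$. This gives
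$$\|\bar g\|^2\le\frac1N\sum_{n<N}\|g_n\|^2\le\|g^*\|^2+\frac{D^2}{\sqrt N}\le B^2 .\tag{16}$$
Averaging (8) gives, for every $q\in C$,
$$(1-\kappa)E^2+2\varepsilon+2\langle f,\bar x-q\rangle\le\frac{D^2}N+2\sigma\langle f-\bar g,\bar g\rangle\le\frac{D^2}N+4\sigma EB .$$
By Young's inequality,
$$\tfrac12(1-\kappa)E^2+2\varepsilon+2\langle f,\bar x-q\rangle\le\Delta:=\frac{9B^2}{(1-\kappa)N}.$$
The choice $q=\bar x$ yields $E^2\le2\Delta/(1-\kappa)$ and $\varepsilon\le\Delta/2$. For $q=P_C(\bar x-f)$, (4) yields
$$\|\bar x-P_C(\bar x-f)\|^2\le\langle f,\bar x-q\rangle\le\Delta/2 .$$

Averaging the inequalities $\langle Ay_n-Av,y_n-v\rangle\ge0$ gives $\varepsilon+\langle f-Av,\bar y-v\rangle\ge0$ for all $v$. Take $v=\bar y+(f-A\bar y)/2$. Since $k<1$, we obtain $\|f-A\bar y\|^2\le4\varepsilon$. Therefore
$$\|A\bar x-f\|\le\sqrt{2\Delta}+\sigma B,\qquad \|A\bar x-\bar g\|\le\sqrt{2\Delta}+\sigma B+2E .$$
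The first of these bounds, with the estimate for $\bar x-P_C(\bar x-f)$, proves the first assertion. The second, with (16), proves the other. □

## 4. Sharpness of the Conditions

**Theorem 4.1.** *Assume (i) and let $\beta_n\in[0,1]$. Then $\operatorname{dist}(x_n,\Gamma_0)\to0$ for all finite-dimensional problems with $\Gamma_0$ nonempty and bounded, and for all starting points, if and only if (ii) holds.*

**Proof.** Sufficiency is Theorem 3.2. For necessity take $S=I$, $C=\{0\}\times[-1,1]\subset\mathbb R^2$ and
$$A(r,s)=\tfrac k2(1+\varepsilon s,\ \theta s-\varepsilon r),\qquad \varepsilon,\theta\in[0,1].$$
This mapping is monotone and $k$-Lipschitz continuous. Put $l_n=\lambda_nk/2<1/2$. If $x_n=(0,s_n)$, direct substitution gives $t_n=(0,s_n')$, where
$$s_n'=P_{[-1,1]}\big[(1-l_n\theta+l_n^2\theta^2)s_n-(1-\beta_n)l_n^2\varepsilon(1+\varepsilon s_n)\big].\tag{17}$$

Suppose that $\sum(1-\beta_n)<\infty$. Take $\theta=0$, $s_0=1$, and $\varepsilon>0$ with $\varepsilon\sum(1-\beta_n)\le1$. Then $\Gamma_0=\{(0,-1)\}$. But each step decreases $s_n$ by at most $\varepsilon(1-\beta_n)/2$, so $s_n\ge1/2$ for all $n$.

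Next take $\theta=\varepsilon=1$, so that $\Gamma_0=\{0\}$. If $s_n\to0$, then (17) gives $s_{n+1}=-(1-\alpha_n)(1-\beta_n)l_n^2+o(1)$. Hence $\beta_n\to1$. □

**Remark 4.1.** The same problems show that no constant weight $\beta$ makes both estimates of Theorem 3.5 $o(N^{-1/2})$ in the worst case. Write $l=\lambda k/2$.

For $\theta=\varepsilon=1$, the point $s=-(1-\beta)l/(1-\beta l)$ is fixed by (17). Starting there, the residual of $\bar x$ is at least $l^2(1-l)(1-\beta)$.

For $\theta=0$, $s_0=1$ and $\varepsilon=1/\max\{1,(1-\beta)N\}$, we have $s_n\ge1/2$ for $n<N$. Thus $\|A\bar x\|^2-\|g^*\|^2\ge k^2\varepsilon/4$.

The last theorem shows that the conclusion of Theorem 3.2 cannot be strengthened to convergence of $\{x_n\}$. The alternating vertices in its proof are in the spirit of Torralba's example of a divergent regularization path (Ref. 19).

**Theorem 4.2.** *For any parameters satisfying (i) and (ii), there are a compact convex set $C\subset\mathbb R^4$ and an affine monotone $k$-Lipschitz mapping $A$ such that, with $S=I$, the sequence $\{x_n\}$ fails to converge for every starting point.*

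**Proof.** Put $\varepsilon_0=1$. Given $\varepsilon_{j-1}$, choose a finite interval $I_j$ of indices, lying beyond those already chosen, such that
$$2(1-\beta_n)\le\varepsilon_{j-1}\ \ \forall n\in I_j,\qquad\sum_{n\in I_j}(1-\beta_n)\ge j2^j .$$
Then put $\varepsilon_j=\min\{\varepsilon_{j-1}/2,1/|I_j|\}$. Let $Q\subset\mathbb R^3$ be the closed convex hull of the points
$$v_j=(-2^{-j},(-1)^j,\varepsilon_j),\qquad j\ge0 .$$
Its diameter is less than $3$. Take $C=\{0\}\times Q$ and, for $w=(w^1,w^2,w^3)$, define
$$A(r,w)=k(2+w^1,-r,0,1).$$
If $x_n=(0,w_n)$, then $t_n=(0,w_n')$, where
$$w_n'=P_Q(w_n-\lambda_nkc_n),\qquad c_n=(\gamma_n,0,1),\qquad \gamma_n=(1-\beta_n)\lambda_nk(2+w_n^1).$$
Note that $ak(1-\beta_n)\le\gamma_n\le2(1-\beta_n)$.

Let $n\in I_j$ and $i\ne j$. Then
$$\langle c_n,v_i-v_j\rangle=\gamma_n(2^{-j}-2^{-i})+\varepsilon_i-\varepsilon_j\ge2^{-j-1}\gamma_n-\varepsilon_j,$$
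where for $i<j$ we used $\varepsilon_i\ge\gamma_n$. Taking convex combinations and limits gives
$$\langle c_n,w-v_j\rangle\ge\tfrac162^{-j}\gamma_n\|w-v_j\|-\varepsilon_j\qquad\forall w\in Q .$$
By (5) and the convexity of the squared norm,
$$\|w_{n+1}-v_j\|^2\le\|w_n-v_j\|^2-2(1-\alpha_n)\lambda_nk\langle c_n,w_n'-v_j\rangle .$$
Summing over $I_j$, we obtain
$$\tfrac13(1-d)a^2k^2\,j\,\min_{n\in I_j}\|w_n'-v_j\|\le9+2|I_j|\varepsilon_j\le11 .$$
The proof of Theorem 3.2 gives $R_n(z_n)\to0$, so $x_n-t_n\to0$. Hence both $(0,0,1,0)$ and $(0,0,-1,0)$ are cluster points of $\{x_n\}$. □

**Remark 4.2.** One could instead keep the outer projection in (2) and allow $\beta_n>1$. This can destroy boundedness. Take $C=[0,\infty)\times\mathbb R$, $A(r,s)=k(s,-r)$, $S=I$ and $x_0=(0,1)$. Then $x_n=(0,s_n)\in\Omega$ for all $n$, and
$$s_{n+1}=\big(1+(1-\alpha_n)\lambda_n^2k^2\max\{\beta_n-1,0\}\big)s_n .$$
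Under (i), the iterates are therefore unbounded whenever $\sum\max\{\beta_n-1,0\}=\infty$.

## References

[1] G.M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Ekonomika i Matematicheskie Metody, **12**(1976), 747-756.

[2] N. Nadezhkina and W. Takahashi, *Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl., **128**(2006), 191-201.

[3] L.-C. Ceng, A. Petruşel and J.-C. Yao, *Weak convergence theorem by a modified extragradient method for nonexpansive mappings and monotone mappings*, Fixed Point Theory, **9**(2008), 73-87.

[4] I. Yamada and N. Ogura, *Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings*, Numer. Funct. Anal. Optim., **25**(2004), 619-655.

[5] A. Cabot, *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization*, SIAM J. Optim., **15**(2005), 555-572.

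[6] M. Solodov, *An explicit descent method for bilevel convex optimization*, J. Convex Anal., **14**(2007), 227-237.

[7] S. Samadi and F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, SIAM J. Optim., **35**(2025).

[8] D.P. Bertsekas and A.E. Ozdaglar, *Pseudonormality and a Lagrange multiplier theory for constrained optimization*, J. Optim. Theory Appl., **114**(2002), 287-343.

[9] H. Attouch, M.-O. Czarnecki and J. Peypouquet, *Prox-penalization and splitting methods for constrained variational problems*, SIAM J. Optim., **21**(2011), 149-173.

[10] R. Díaz Millán, O.P. Ferreira and J. Ugon, *Extragradient method with feasible inexact projection to variational inequality problem*, arXiv:2309.00648.

[11] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

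[12] J. Eckstein and B.F. Svaiter, *A family of projective splitting methods for the sum of two maximal monotone operators*, Math. Program., **111**(2008), 173-199.

[13] P.L. Combettes, *Quasi-Fejérian analysis of some optimization algorithms*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 115-152.

[14] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, **49**(1952), 263-265.

[15] H.H. Bauschke, *New demiclosedness principles for (firmly) nonexpansive operators*, in: Computational and Analytical Mathematics, Springer, 2013, 19-28.

[16] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[17] R.D.C. Monteiro and B.F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim., **20**(2010), 2755-2787.

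[18] Y. Cai, A. Oikonomou and W. Zheng, *Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities*, arXiv:2204.09228.

[19] D. Torralba, *Convergence épigraphique et changements d'échelle en analyse variationnelle et optimisation*, Thèse, Université Montpellier II, 1996.
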